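# Medoid Drag in Belief-Aware Inventory Control: A Threshold at Odds Ratio Two for Bernoulli Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how strongly nearest-medoid projection can amplify belief clustering error in inventory control with mixture demand. Beck and Pham state that the Q-value error is at most a polynomial in the horizon $H$ times the mean clustering error. We show that this fails for two stationary Bernoulli components, with exactly optimal medoids and any fixed number $N\ge2$ of them. If the odds ratio of the components is below two, then for an explicit range of costs the worst amplification over priors is $e^{\kappa^*H+o(H)}$, where $\kappa^*$ is the larger of the two Kullback–Leibler divergences between them. If the odds ratio is above two, a bound of the stated form holds, with a constant depending on $N$ and the components. For arbitrary time-varying mixtures whose size may grow with $H$, the worst amplification is $\Theta(3^H)$ times the one-period cost bound. Keeping the medoids but averaging the transitions over their cells gives a guarantee with weights linear in the horizon.

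## 1 Introduction

Belief space reduction is what makes mixture forecasts usable in dynamic inventory optimization. Beck and Pham [1] cluster the beliefs of each period around $N$ medoids, project every Bayesian update to the nearest medoid, and state a value error bound in terms of the *mean* clustering error. Such a bound is attractive because it ignores beliefs that rarely occur. Nearest-neighbor belief grids are classical [2], but their analyses, and those of related schemes, typically rely on uniformly fine grids [3], uniform simplification errors [4], or worst-case reprojection errors with a stability condition [5]. Bounds in the mean quantization error are known for schemes that use conditional transition probabilities [6]. The recent lower bounds of [5] measure the loss caused by limited memory itself. To our knowledge, these results leave open what projection does when the clustering is optimal and its mean error is tiny.

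We answer this question with three contributions: **(1)** a threshold and the exact amplification exponent for two Bernoulli components and every fixed $N\ge2$, which disproves Theorem 1 of [1] within its own demand model; **(2)** matching worst-case bounds of order $3^H$ for general mixtures; and **(3)** a repair, adapted from [6], which shows that the projection rule causes the failure. The first result needs no adversarial choice of medoids. Optimal medoids drift toward an unlikely component, and the projected belief sticks to one of them and is carried along. To control their motion, we prove a variant of known likelihood-ratio comparisons for optimal partitions [7, 8] in which the metric changes together with the distribution.

## 2 Problem Statement: Fixed Cost Inventory Control with Mixture Demand

We use the model of [1] for one product and periods $t=0,\dots,H-1$. Inventory follows $I_{t+1}=I_t+q_t-d_t$, with demand $d_t\in\{0,\dots,D_{\max}\}$. The integer order $q_t\ge0$ must bring $I_t+q_t$ into $[I_{\min},I_{\max}]$, where $I_{\min}\le0\le I_{\max}$. Each period costs

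$$c(I,q,d)=c_{\rm setup}\mathbf 1\{q>0\}+c_{\rm hold}[I+q-d]^++c_{\rm backlog}[d-I-q]^+ .$$

This cost lies in $[0,R]$, where $R=c_{\rm setup}+\max\{c_{\rm hold}I_{\max},\,c_{\rm backlog}(D_{\max}-I_{\min})\}$.

A hidden component $k$, one of $K$, is drawn once from a prior $b_0$. Given $k$, demands are independent with laws $P_t(\cdot\mid k)$. We write $P$ for the resulting demand law and $b_t$ for the posterior after $t$ observations. Thus $b_{t+1}=\Phi_t(b_t,d_t)$, where $\Phi_t(b,d)_k\propto b_kP_t(d\mid k)$. A belief is *reachable* at time $t$ if $b_t$ equals it with positive probability.

## 3 Error Amplification under Medoid Projection

### 3.1 The Reduced Model

The medoid set $C_t$ consists of $N$ reachable beliefs minimizing

$$\delta_t=\mathbb E\Big[\min_{z\in C_t}\|b_t-z\|_1\Big]. \tag{1}$$

If at most $N$ beliefs are reachable, $C_t$ contains them all. Let $\Pi_t$ map a belief to a nearest point of $C_t$. Our results hold however ties are broken in either choice.

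The reduced dynamic program of [1] starts from $\hat b_0=b_0$, draws $d_t$ from the predictive law of $\hat b_t$, and sets

$$\hat b_{t+1}=\Pi_{t+1}\big(\Phi_t(\hat b_t,d_t)\big). \tag{2}$$

This defines a second demand law $\hat P$, with expectation $\hat{\mathbb E}$. By dynamic programming, the initial Q-values $Q^{\rm mix}(I,q)$ and $Q^{\rm reduced}(I,q)$ are the least expected costs under $P$ and $\hat P$, over history-dependent policies that start at $I$ with order $q$. Define

$$\mathrm{Err}=\max_{I,q}\big|Q^{\rm mix}(I,q)-Q^{\rm reduced}(I,q)\big| .$$

Theorem 1 of [1] asserts that

$$\mathrm{Err}\le B\sum_{t=0}^{H-1}(H-t)^2\delta_t, \tag{3}$$

where $B$ depends only on the costs and inventory limits. Its proof assumes inductively a bound averaged over exact beliefs and then applies it at projected beliefs, which have a different law.

### 3.2 A Threshold for Two Bernoulli Components

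Let $K=2$ and $D_{\max}=1$. Under component $k\in\{0,1\}$, demand is i.i.d. Bernoulli$(p_k)$, with $0<p_0<p_1<1$. Every such law is a discretized truncated Gaussian, so this is an instance of the forecast model in [1]. Let $\varepsilon\in(0,1)$ be the prior weight of component 1, and put

$$r=\frac{p_1(1-p_0)}{p_0(1-p_1)},\qquad \kappa=\mathrm{KL}(p_1\|p_0),\qquad \kappa'=\mathrm{KL}(p_0\|p_1).$$

For $H>N$, the *amplification* is $\mathcal A_H=\sup_{\varepsilon}\mathrm{Err}/\sum_t\delta_t$.

**Theorem 1** (Threshold at Odds Ratio Two)**.** *Fix $p_0$, $p_1$ and $N\ge2$.*

*(a) Suppose $r<2$. Let $I_{\min}=0$ and $I_{\max}=1$, and fix costs with $c_{\rm hold}>0$, $0\le c_{\rm setup}\le c_{\rm hold}$ and $p_0c_{\rm backlog}\ge c_{\rm hold}+c_{\rm setup}$. Then*

$$\lim_{H\to\infty}\frac1H\log\mathcal A_H=\max\{\kappa,\kappa'\}.$$

*Moreover, for every sufficiently large $H$ there is a prior with*

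$$\max_t\delta_t\le e^{-\kappa H}\qquad\text{and}\qquad \mathrm{Err}\ge e^{-3H^{2/3}} .$$

*(b) Suppose $r>2$. Then (3) holds for all horizons, priors, costs and inventory limits, with $B$ replaced by $CR$ for a constant $C=C(N,p_0,p_1)$.*

Part (a) rules out (3). It also rules out every bound of the form $e^{o(H)}(\max_t\delta_t)^\alpha$ with fixed $\alpha>0$, even if the constants depend on $N$, the costs and the components. The proof is given in Appendix A.

### 3.3 The Worst Case over All Mixtures

**Theorem 2** (Worst-Case Amplification)**.** *Every instance satisfies*

$$\mathrm{Err}\le\frac R4\sum_{t=1}^{H-1}\big(3^{H-t}-1\big)\,\delta_t .$$

*Conversely, for every sufficiently large $H$ there is an instance with $K,N,D_{\max}=O(H)$ and unique optimal medoids such that*

$$\sum_t\delta_t\le2\cdot3^{-H}\qquad\text{and}\qquad\mathrm{Err}\ge R/3000 .$$

*This instance has zero setup cost. Its demand laws are time-varying, are not Gaussian, and have zero entries.*

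The best general bound of the form $\mathrm{Err}\le R\,f(H)\sum_t\delta_t$ therefore has $f(H)=\Theta(3^H)$. The proof is given in Appendix B.

### 3.4 A Guarantee with the Same Medoids

Let $Z_t=\Pi_t(b_t)$ be the cell of the exact belief. Following the marginal quantization method used in [6], set $V^{\rm avg}_H=0$, $V_t^{\rm avg}=\min_qQ_t^{\rm avg}$, and

$$Q^{\rm avg}_t(I,z,q)=\mathbb E\big[c(I,q,d_t)+V^{\rm avg}_{t+1}(I+q-d_t,Z_{t+1})\,\big|\,Z_t=z\big].$$

This program has the same states as the reduced program.

**Proposition 3** (Cell-Averaged Transitions)**.** *For every instance and all $I,q$,*

$$\big|Q^{\rm mix}(I,q)-Q_0^{\rm avg}(I,b_0,q)\big|\le R\sum_{t=1}^{H-1}(H-t)\,\delta_t .$$

The argument is the standard one for marginal quantization and is included in Appendix B.3.

## 4 Illustration

Take $p_0=1/2$ and $p_1=3/5$, so that $r=3/2$, and let $(c_{\rm hold},c_{\rm backlog},c_{\rm setup})=(1,3,\tfrac12)$. Give component 1 a tiny prior $\varepsilon$. Its exact posterior has mean $\varepsilon$ at all times, so $\delta_t\le2\varepsilon$.

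The clustering objective is dominated by the rare histories that are typical of component 1. One medoid stays near zero, while the other $N-1$ follow those histories and grow like $\varepsilon e^{\kappa t}$. They also move apart on the logarithmic scale. A belief must then fall to about half the top medoid before another medoid is closer, and one observation cannot achieve this when $r<2$.

The projected belief therefore stays on the top medoid whatever the data say. Rounded recursions are known to stall in this way, an effect called the dead band in digital filtering [9]. Here the grid also moves, so the reduced model learns the unlikely component at the rate at which a Bayesian would learn it if it were true. The resulting error is $\varepsilon^{o(1)}$, whereas Proposition 3 gives $O(H^2\varepsilon)$ with the same medoids.

## 5 Conclusion and Future Work

A small mean clustering error does not certify the Q-values computed by nearest-medoid projection. The failure already occurs for two Bernoulli components with odds ratio below two, and its worst-case order is $3^H$. Our lower bounds are asymptotic in $H$ and concern Q-values under exactly optimal clustering. They make no claim about realized rolling-horizon costs or about the experiments of [1] at $H=10$. The boundary case $r=2$ and the worst-case rate within the Gaussian family remain open.

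## A Theoretical Analysis for Two Components

We first establish three lemmas on the position and motion of optimal medoids, and then prove Theorem 1. Constants may depend on $N$, $p_0$ and $p_1$, and in part (a) also on the costs.

### A.1 Preliminaries

Identify a belief with the weight of component 1. Let $X_t=d_0+\dots+d_{t-1}$ and $\omega=\varepsilon/(1-\varepsilon)$. When $X_t=x$, the belief $b_t(x)$ has odds

$$\omega_t(x)=\omega\,e^{\kappa t}\,r^{\,x-p_1t}. \tag{4}$$

We call $x$ the *index* of this belief and write $j_1<j_2<\cdots$ for the medoid indices. We use four elementary facts.

**(F1)** Exchanging the components and replacing $d$ by $1-d$ preserves $r$. It swaps $\kappa$ with $\kappa'$ and $\varepsilon$ with $1-\varepsilon$.

**(F2)** $\delta_t\le2\varepsilon$. The medoid $b_t(0)$ alone gives error $2\mathbb E[b_t-b_t(0)]\le2\varepsilon$.

**(F3)** If $\varepsilon\le1/2$, then $\delta_N\ge c\varepsilon$ for a constant $c>0$. At time $N$ there are $N+1$ reachable beliefs. Their probabilities are bounded below, and their mutual distances are at least a constant times $\varepsilon$.

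**(F4)** If $\varepsilon\le1/4$, then $j_1\le p_0t+\sqrt t$. We must have $P(X_t\ge j_1)\ge1/2$, since otherwise lowering $j_1$ by one improves (1). This event therefore has probability at least $1/3$ under component 0, and Chebyshev's inequality gives the claim.

### A.2 Position and Motion of Optimal Medoids

**Monotonicity.** Consider points $x=0,\dots,M$ placed in order on a line, with masses $\mu(x)>0$. Label the edges between them by $y=\frac12,\dots,M-\frac12$, with lengths $g(y)>0$. The $N$-medoid problem chooses $N\le M+1$ points to minimize the mass-weighted distance to the nearest chosen point.

**Lemma 1** (Monotonicity of the Top Medoid)**.** *Let $J$ be optimal for $(\mu,g)$ and let $J'$ be optimal for $(\rho\mu,\gamma g)$, where $\rho\ge0$ is strictly increasing and $\gamma>0$ is nondecreasing. Then $\max J\le\max J'$.*

*Proof.* A *cut vector* is a sequence $-\infty=z_0\le z_1\le\dots\le z_{2N}=\infty$ whose inner entries have the form $x\pm\frac14$ for a point $x$. Let $S(z)$ be the set of point–edge pairs $(x,y)$ that lie in a common interval $(z_{i-1},z_i)$, with $x<y$ if $i$ is odd and $x>y$ if $i$ is even. Give each pair the weights $w=\mu(x)g(y)$ and $w'=\rho(x)\gamma(y)w$.

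Then $w(S(z))$ is the cost of serving the points of each $(z_{2n-2},z_{2n})$ from the point nearest to $z_{2n-1}$. Its minimum over $z$ is thus the optimal medoid cost. Hence $J$ gives a $w$-optimal vector $z$ with $z_{2N-1}=\max J-\frac14$, and $J'$ gives a $w'$-optimal vector $z'$ in the same way. Let $\underline z$ and $\overline z$ be their coordinatewise minimum and maximum.

**Step 1.** We show that every set $U$ of pairs that is upward closed in both coordinates satisfies

$$w(S(z)\cap U)\le w(S(\underline z)\cap U). \tag{5}$$

For nonempty $U$, let $\theta=\min_{(x,y)\in U}\max(x,y)-\frac14$. No pair entirely below $\theta$ is in $U$, and every pair entirely above $\theta$ is. Let $\tilde z_i$ be the point of $[\underline z_i,z_i]$ closest to $\theta$. This defines a cut vector $\tilde z$. Take a pair of $S(\tilde z)$, lying in its $i$-th interval.

- If the pair is not in $U$, then $\tilde z_{i-1}<\theta$, so $\tilde z_{i-1}=z_{i-1}$. Since $\tilde z_i\le z_i$, the pair lies in $S(z)$.
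- If the pair is in $U$, then $\tilde z_i>\theta$, so $\tilde z_i=\underline z_i$. Since $\tilde z_{i-1}\ge\underline z_{i-1}$, the pair lies in $S(\underline z)$.

Optimality of $z$ now gives

$$w(S(z))\le w(S(\tilde z))\le w(S(z)\setminus U)+w(S(\underline z)\cap U),$$

which is (5).

**Step 2.** Suppose $\max J'<\max J$, and write

$$\rho(x)\gamma(y)=\rho(\min\{x,M-1\})\,\gamma(y)+\big(\rho(M)-\rho(M-1)\big)\mathbf 1\{x=M\}\,\gamma(y).$$

The first term is a nonnegative combination of indicators of upward closed sets, so (5) applies to it. For the second term, $S(z)$ contains $(M,y)$ exactly when $y>\max J$, while $S(\underline z)$ contains it exactly when $y>\max J'$. Hence $w'(S(z))<w'(S(\underline z))$.

**Step 3.** A pair in the $i$-th interval of $\underline z$ or of $\overline z$ lies in the $i$-th interval of $z$ or of $z'$. A pair in both of the former lies in both of the latter. Therefore

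$$w'(S(\underline z))+w'(S(\overline z))\le w'(S(z))+w'(S(z')).$$

With Step 2 this gives $w'(S(\overline z))<w'(S(z'))$, contradicting the optimality of $z'$. □

**Location.** While the relevant beliefs are small, the top medoid follows component 1 and separates from the other medoids.

**Lemma 2** (Location and Isolation)**.** *For every integer $G\ge1$ there is $t_0$ with the following property. Suppose $t\ge t_0$, $\varepsilon\le1/4$, and $\omega_t(x)\le t^{-3}$ for all $x\le p_1t+2t^{2/3}$. Then every optimal medoid set at time $t$ satisfies*

$$|j_N-p_1t|\le t^{2/3}\qquad\text{and}\qquad j_N-j_{N-1}>G .$$

*Proof.* Let $\pi$ be the Binomial$(t,p_1)$ mass function and $\pi^*\asymp t^{-1/2}$ its maximum. Since $P(X_t=x)\,b_t(x)=\varepsilon\pi(x)$, an index set $J$ has clustering error $2\varepsilon(1-\Gamma(J))$, where

$$\Gamma(J)=\sum_x\pi(x)\max_{j\in J}\Big(1-\Big|1-\frac{b_t(j)}{b_t(x)}\Big|\Big).$$

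Put $\varphi(v)=[1-|1-v|]^+$, and define

$$F(J)=\sum_x\pi(x)\max_{j\in J}\varphi(r^{j-x}),\qquad \Lambda=\sum_{i\in\mathbb Z}\varphi(r^i)\in[1,\infty).$$

We first compare $\Gamma$ with $F$. By Hoeffding's inequality, the indices $x>p_1t+t^{2/3}$ have total $\pi$-mass $o(\pi^*)$. For the other $x$ there are two cases.

- If $j\le p_1t+2t^{2/3}$, then $b_t(j)/b_t(x)=r^{j-x}(1+O(t^{-3}))$.
- If $j$ is larger, then both $b_t(j)/b_t(x)$ and $r^{j-x}$ exceed 2 for large $t$.

The function $\varphi$ is 1-Lipschitz and vanishes on $[2,\infty)$. Hence $\Gamma(J)\le F(J)+o(\pi^*)$, uniformly in $J$ and $\varepsilon$. If $0\in J$, the maxima in $\Gamma$ are nonnegative, so $\Gamma(J)=F(J)+o(\pi^*)$.

Now try the set consisting of $0$ and $\lfloor p_1t\rfloor+n\lfloor t^{1/4}\rfloor$ for $n=1,\dots,N-1$. The neighborhoods of radius $t^{1/4}/3$ around its last $N-1$ points are disjoint. On them, $\pi=(1-o(1))\pi^*$ by the local limit theorem. Comparing with this set, every optimal $J$ satisfies

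$$F(J)\ge\big((N-1)\Lambda-o(1)\big)\pi^*. \tag{6}$$

A single index has $F(\{j\})\le\Lambda\pi^*$. If $|j-p_1t|>t^{2/3}$, then $F(\{j\})=o(\pi^*)$. Indeed, the terms with $|x-j|\ge t^{2/3}/2$ are bounded by $\pi^*$ times a tail of the series $\Lambda$, and the other terms by Hoeffding's inequality.

By (F4), this applies to $j_1$, so (6) also holds for $J\setminus\{j_1\}$. Since $F$ is subadditive, $F(\{j_N\})\ge(\Lambda-o(1))\pi^*$. This proves the first assertion.

For $N=2$, the second assertion follows from the first and (F4). For $N\ge3$, suppose $j_N-j_{N-1}\le G$. At $x=j_N$, the sum of $\varphi(r^{j-x})$ over $J\setminus\{j_1\}$ exceeds its maximum by at least $r^{-G}$. Thus

$$F(J\setminus\{j_1\})\le\big((N-1)\Lambda-r^{-G}\big)\pi^*,$$

which contradicts (6) for this set when $t$ is large. □

**Drag.** Let $j(t)$ be the top medoid index at time $t$, and put $\bar\omega_H=\exp(-\kappa H-2H^{2/3})$.

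**Lemma 3** (Medoid Drag)**.** *Let $r<2$. There is $t_0$ such that the following hold for all sufficiently large $H$ and all $\omega\le\bar\omega_H$.*

*(i) $|j(t)-p_1t|\le t^{2/3}$ for $t_0\le t<H$.*

*(ii) If $d_0=\dots=d_{t_0-1}=1$, then $\hat b_t=b_t(j(t))$ for all $t<H$, whatever the later demands are.*

*Proof.* Choose $G$ with $1+r^{-G}<2/r$. Take $t_0$ sufficiently large, and at least as large as in Lemma 2. For $t\le H$ and $x\le p_1t+2t^{2/3}$, equation (4) gives

$$\omega_t(x)\le e^{-(2-2\log2)H^{2/3}}\le H^{-3}. \tag{7}$$

For large $H$, the bound $H^{-3}$ also holds for all $x\le t\le t_0$. Lemma 2 now gives (i).

**Step 1: $j(t+1)\le j(t)+1$.** For $t<N$ we have $j(t)=t$, and the claim is trivial. For $t\ge N$, let

$$M=t+1\ \text{ if } t<t_0,\qquad M=\lfloor p_1t+2t^{2/3}\rfloor+1\ \text{ otherwise}.$$

Then $M\le t+1$, and the Binomial$(t,p_1)$ masses are nonincreasing from $M-1$ on. By (i), both $j(t+1)$ and $j(t)+1$ are at most $M$. We compare two problems on the points $0,\dots,M$.

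- The first places $x$ at $b_{t+1}(x)$, with masses given by the law of $\min\{X_{t+1},M\}$.
- The second places $x$ at $b_t(x-1)$, with masses given by the law of $\min\{X_t+1,M\}$. Its leftmost point has no mass, and its position is defined by (4).

For medoids within $\{0,\dots,M\}$, moving the upper tail to $M$ changes the objective by a constant. A massless leftmost point cannot improve the optimum. So the medoids at time $t+1$ solve the first problem, and those at time $t$, shifted by one, solve the second.

The second positions arise from the first by dividing the odds by $p_1/p_0>1$. This map is increasing and convex, so the ratio $\gamma$ of edge lengths is positive and nondecreasing. For the ratio $\rho$ of masses, we have $\rho(0)=0$ and, for $x\ge1$,

$$P(X_{t+1}=x)=\frac{t+1}{x}\,P(X_t=x-1)\,\big(p_0+(p_1-p_0)b_t(x-1)\big).$$

Let $\beta=\mathbb E[b_t\mid X_t\ge M-1]$. The identity yields

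$$\frac1{\rho(x)}\ge\frac{(t+1)p_0}{x}\quad(1\le x<M),\qquad \frac1{\rho(x)}\le\frac{(t+1)(p_0+\beta)}{x}\quad(1\le x\le M).$$

With $\pi$ as in Lemma 2, inequality (7) gives

$$\beta\le\frac{\varepsilon\sum_{x\ge M-1}\pi(x)}{P(X_t=M-1)}\le(t+1)\,b_t(M-1)\le H^{-2}.$$

Hence $(p_0+\beta)/(x+1)<p_0/x$ for $1\le x\le H$, so $\rho$ is strictly increasing. Lemma 1 proves the claim.

**Step 2: for $t\ge t_0$, every index $x\ge j(t)-1$ projects to $j(t)$.** Only $x=j(t)-1$ needs checking. Write $j=j(t)$. By (7) and the choice of $G$,

$$b_t(j)+b_t(j-G)<2b_t(j-1)$$

for large $H$. By Lemma 2, all other medoids lie below index $j-G$. The top medoid is therefore strictly nearest.

**Step 3.** If $\hat b_t$ has index $j(t)$, its update has index $j(t)+d_t\ge j(t+1)-1+d_t$. This projects to $j(t+1)$ when $d_t=1$. By Step 2, it does so for either demand when $t\ge t_0$. Induction from $t=0$ gives (ii). □

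### A.3 Proof of Theorem 1

*Proof of (a).* Under both $P$ and $\hat P$, the conditional probability of $d_t=1$ is at least $p_0$. We claim that ordering up to 1 in every period $t\ge1$ is optimal under both laws. Compare any other policy with this one, period by period.

- If it stocks 0, its conditional expected cost is at least $p_0c_{\rm backlog}\ge c_{\rm hold}+c_{\rm setup}$, which is the most that our policy can pay.
- If it stocks 1, it pays the same holding cost. It also orders whenever our policy does, since its inventory is never higher.

This proves the claim. The law of $d_0$ is the same in both models, and $\mathbb E b_t=\varepsilon$. Writing $m_t=\hat{\mathbb E}\hat b_t$, we obtain

$$\mathrm{Err}=(p_1-p_0)\Big|(c_{\rm hold}-c_{\rm setup})\sum_{t=1}^{H-2}(m_t-\varepsilon)+c_{\rm hold}(m_{H-1}-\varepsilon)\Big|. \tag{8}$$

This expression is invariant under the exchange in (F1). It thus suffices to show that the supremum over $\varepsilon\le1/2$ has exponent $\kappa$.

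**Lower bound.** Take $\omega=\bar\omega_H$. By (F2), $\delta_t\le e^{-\kappa H}$. The event in Lemma 3(ii) has $\hat P$-probability at least $p_0^{t_0}$. By (4), (7) and Lemma 3(i),

$$m_{H-1}\ge\tfrac12p_0^{t_0}\,\bar\omega_H\,e^{\kappa(H-1)}r^{-H^{2/3}}\ge c\,e^{-(2+\log2)H^{2/3}} .$$

Since every $m_t$ is nonnegative, (8) gives

$$\mathrm{Err}\ge(p_1-p_0)\,c_{\rm hold}\,(m_{H-1}-H\varepsilon)\ge e^{-3H^{2/3}}$$

for large $H$. In particular, $\mathcal A_H\ge e^{\kappa H-o(H)}$.

**Upper bound.** By (F3), it suffices to show $\mathrm{Err}\le\varepsilon e^{\kappa H+o(H)}$ uniformly in $\varepsilon\le1/2$. If $\omega>\bar\omega_H$, this follows from $\mathrm{Err}\le RH$. If $\omega\le\bar\omega_H$, then (4) and Lemma 3(i) bound every medoid, and hence every $m_t$, by $\varepsilon e^{\kappa H+o(H)}$. Now apply (8). □

*Proof of (b).* For $H\le N$, no projection changes a belief, and $\mathrm{Err}=0$. Let $H>N$. We prove

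$$\mathrm{TV}(P,\hat P)\le CH\min\{\varepsilon,1-\varepsilon\}. \tag{9}$$

By (F1) we may assume $\varepsilon\le1/2$. The claim is trivial for $\varepsilon>1/4$, so let $\varepsilon\le1/4$.

Let $\ell_t$ be the lowest medoid. By (F4) and (4), $\ell_t\le\omega e^{-\kappa't}r^{\sqrt t}$, so $\sum_t\ell_t\le C\varepsilon$.

Put $b^*=(r-2)/(2r-2)$. If a reachable belief $b$ is at most $b^*$, the next larger reachable belief is $rb/(1+(r-1)b)\ge2b$. Any medoid at or below $b$ is then closer than any medoid above it, so $\Pi_t(b)\le\max\{b,\ell_t\}$. The concave function $\psi(b)=\min\{b,b^*\}$ therefore satisfies

$$\psi(\Pi_t(b))\le\psi(b)+\ell_t\qquad\text{for every reachable } b.$$

Under $\hat P$, the update $\Phi_t(\hat b_t,d_t)$ is reachable and has conditional mean $\hat b_t$. Jensen's inequality gives $\hat{\mathbb E}\psi(\hat b_t)\le\varepsilon+\sum_s\ell_s$. Since $b\le\psi(b)/b^*$, we get $m_t\le C\varepsilon$.

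Now compare both laws with i.i.d. Bernoulli$(p_0)$ demand. Its total variation distance from $P$ is at most $\varepsilon$. Coupling one period at a time, its distance from $\hat P$ is at most $\sum_tm_t$. This proves (9).

Finally, (F1) and (F3) give

$$\mathrm{Err}\le RH\,\mathrm{TV}(P,\hat P)\le CRH^2\delta_N\le CR\,(N+1)^2(H-N)^2\delta_N .\qquad\square$$

## B Theoretical Analysis for General Mixtures

### B.1 Proof of the Upper Bound in Theorem 2

For a demand history $h$ of length $t$, put $u(h)=P(h)b_t(h)$ and $v(h)=\hat P(h)\hat b_t(h)$, each taken to be zero on histories of probability zero. Let $E_t=\sum_h\|u(h)-v(h)\|_1$, so that $E_0=0$.

We have $u(hd)_k=u(h)_kP_t(d\mid k)$. Define $\tilde v(hd)_k=v(h)_kP_t(d\mid k)$, the reduced vector before projection. Then

$$\sum_{h,d}\|u(hd)-\tilde v(hd)\|_1=E_t. \tag{10}$$

The function $f(x)=\min_{z\in C_{t+1}}\big\|x-\|x\|_1z\big\|_1$ is 2-Lipschitz. It satisfies $\|v(hd)-\tilde v(hd)\|_1=f(\tilde v(hd))$ and $\sum_{h,d}f(u(hd))=\delta_{t+1}$. Therefore

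$$E_{t+1}\le E_t+\sum_{h,d}f(\tilde v(hd))\le3E_t+\delta_{t+1}.$$

By (10), the two laws of $(d_0,\dots,d_t)$ are within total variation $E_t/2$. The expected costs of any fixed policy thus differ by at most

$$\frac R2\sum_{t<H}E_t\le\frac R4\sum_{s=1}^{H-1}(3^{H-s}-1)\,\delta_s .$$

Taking minima over policies completes the proof. □

### B.2 Proof of the Lower Bound in Theorem 2

The construction makes projection double an error on one component and create an opposite error on a second. The next demand separates the two errors, so that each can be tripled again.

Let $n=H-1$, $N=3n+6$ and $D_{\max}=D=3N$. The *main* components are $0,1,\dots,n,\infty$. There are five further components, $Y_1,Y_2,Y_3,W_1,W_2$. We write $e_k$ for the point mass on component $k$.

**Regular beliefs.** The *regular* demands are $0$ and $D$, and we call demand $D$ a *sale*. For $1\le t\le n$, let $G_t(\cdot\mid k)$ be the law on $\{0,D\}$ with sale probability $0$, $1$ or $\frac13$ according as $k<t$, $k=t$ or $k>t$. Put $a_t=\frac1{12}(\frac23)^{n+1-t}$, and for $0\le s<t\le n+1$ define

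$$u_t^s=a_te_s+\tfrac12\sum_{k=t}^na_ke_k+\tfrac{11}{12}e_\infty .$$

This is a probability vector, because $a_k/2=a_{k+1}-a_k$. Under $G_t$ and belief $u_t^s$, a sale has probability $\frac13$ and leads to $u_{t+1}^t$. No sale leads to $u_{t+1}^s$.

**Perturbed beliefs.** Put $y_1=3^{1-n}/100$ and $y_t=3(1-2a_t)y_{t-1}$. Then $y_t\le3^{t-n}/100<a_t/4$. Since $\sum_{t\le n}a_t\le\frac16$, we also have $y_n\ge1/150$. For $t\le n$ and $\sigma=\pm1$, define

$$z_t^{s,\sigma}=\frac{u_t^s+\sigma y_t(2e_s-e_t)}{1+\sigma y_t}.$$

Under $G_t$ and this belief, a sale has probability $\frac13(1-3\sigma y_t)/(1+\sigma y_t)$. The updates after no sale and after a sale are, respectively,

$$\frac{u_{t+1}^s+3\sigma y_te_s}{1+3\sigma y_t}\qquad\text{and}\qquad\frac{u_{t+1}^t-3\sigma y_te_t}{1-3\sigma y_t}. \tag{11}$$

**Demand in periods $1,\dots,n$.** Let $\tau>0$ be small. Set $\tau_t=\tau^{n-t}$ for $0\le t<n$ and $\tau_n=0$. In each period, the nonregular demand values below are distinct integers in $(0,D)$.

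- A main component $k$ emits a regular demand $d$ with probability $(1-\tau_t)G_t(d\mid k)$. For $t<n$, it emits a *rare* value labeled $(d,\sigma)$ with probability $\frac12\tau_tG_t(d\mid k)(1+\sigma\chi_k)$. Here $\chi_k=2y_{t+1}/a_{t+1}$ for $k\le t$, $\chi_{t+1}=-2y_{t+1}/a_{t+1}$, and $\chi_k=0$ otherwise.
- Each $Y_i$ emits a value of its own.
- $W_1$ and $W_2$ emit a common value with probability $1-\tau_t$. For $t<n$, they otherwise emit one of $L_t=N-4-3(t+1)\ge2$ rare values. The conditional laws on these values are positive and independent of $\tau$, with likelihood ratios that are distinct and different from 1.

If $d$ takes $u_t^s$ to $u_{t+1}^{s'}$, then the rare value $(d,\sigma)$ takes $u_t^s$ to $z_{t+1}^{s',\sigma}$.

**Demand in period 0.** Any finite law of posteriors $b^d$, with probabilities $\lambda_d$, is realized by the prior $b_0=\sum_d\lambda_db^d$ and the laws $P_0(d\mid k)=\lambda_db_k^d/b_{0,k}$.

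Let $\eta=20y_1=1.8\cdot3^{-H}$. Let $\nu_1,\nu_2,\nu_3$ be the cyclic shifts of $(\frac23,\frac13,0)$ on $(Y_1,Y_2,Y_3)$, and let $\bar\nu$ be their mean. We prescribe the following posteriors:

- $N-1$ equally spaced points on the segment from $e_{Y_1}$ to $\frac12(e_{W_1}+e_{W_2})$, which share probability $(1-\tau_0)/2$ equally;
- the three points $h_i=(1-\eta)u_1^0+\eta\nu_i$, each with probability $(1-\tau_0)/6$;
- the point $h_*=(1-\eta)z_1^{0,+}+\eta\bar\nu$, produced by a rare value of probability $\tau_0$.

**Optimal medoids at time 1.** Omitting a segment point costs $\Omega(N^{-2})$, which exceeds $\eta$ for large $H$. Keeping all of them leaves one medoid. Choosing some $h_i$ gives average distance $8\eta/9$ to $h_1,h_2,h_3$. Choosing $h_*$ gives at most $4y_1+2\eta/3=13\eta/15$, which is smaller. So $C_1$ consists of the segment points and $h_*$. Every $h_i$ projects to $h_*$, and $\delta_1\le\eta$.

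**Optimal medoids at times $2,\dots,n$.** At time $t+1$, the histories with no rare value before period $t$ lead to exactly $N$ beliefs:

- the $3(t+1)$ beliefs $u_{t+1}^s$ and $z_{t+1}^{s,\pm}$;
- the three vertices $e_{Y_i}$;
- $L_t+1$ beliefs supported on $\{W_1,W_2\}$.

For fixed $H$ and $\tau\to0$, each of these has probability $\Omega(\tau_t)$. All other histories have total probability at most $\tau_0+\dots+\tau_{t-1}=o(\tau_t)$. The finite set of reachable beliefs does not depend on $\tau$. For small $\tau$, these $N$ beliefs are therefore the unique optimal medoids, and $\delta_{t+1}\to0$. In particular, $\sum_t\delta_t\le2\cdot3^{-H}$.

**Projection.** Let $2\le t\le n$, and write $u=u_t^s$, $a=a_t$ and $x=3\sigma y_{t-1}$. We claim that $v=(u+xe_s)/(1+x)$ projects to $z=z_t^{s,\sigma}$.

Put $\xi=x/(1+x)$ and $\zeta=\sigma y_t/(1+\sigma y_t)$. Then $|\xi|\le a/2$, and

$$\frac\zeta\xi=1-\frac{2a}{1+\sigma y_t}\in\Big(\frac12,\,1-a\Big),\qquad z-v=\zeta(e_s-e_t)-(\xi-\zeta)(e_s-u).$$

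Only coordinate $t$ of $\sigma(z-v)$ can be negative, and it is at least $-|\zeta|$. The coordinates sum to zero, so

$$\|z-v\|_1\le2|\zeta|<2(1-a)|\xi| .$$

On the other hand, $v_s=a+(1-a)\xi$. Coordinate $s$ of any other medoid equals $0$, equals $a$, or lies on the opposite side of $a$ from $v_s$. In each case it differs from $v_s$ by at least $(1-a)|\xi|$, so the medoid is at distance at least $2(1-a)|\xi|$ from $v$. This proves the claim.

By (11), regular demands therefore move the reduced chain from $h_*$ through the beliefs $z_t^{s,\sigma}$, and each sale flips $\sigma$.

**Costs.** Take $c_{\rm setup}=0$, $c_{\rm hold}=1$, $c_{\rm backlog}=2$, $I_{\min}=0$ and $I_{\max}=D$, so that $R=2D$. Start from $I=q=0$. With the projections fixed, both demand laws converge as $\tau\to0$, and so do the Q-values. We compute in this limit.

The two models agree in period 0 and after every segment point. With the remaining probability $\frac12$, the exact belief is some $h_i$ and the reduced belief is $h_*$.

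From $h_i$, the component is a main one with probability $1-\eta$. Given this event, sales are i.i.d. with probability $\frac13$, and every stock level in $[0,D]$ has expected cost $2D/3$. The exact cost-to-go is thus at least $(1-\eta)\,2Dn/3$.

From $h_*$, consider the policy that stocks $2D/3$ in every period, except that it stocks $D$ in period $n$ if $\sigma=-1$. With probability $\eta$ the chain moves to a vertex $e_{Y_i}$, and the policy pays at most $nR$. Otherwise all demands are regular, and the level $2D/3$ costs exactly $2D/3$ for either demand.

Along this branch, sale probabilities lie in $[\frac14,\frac34]$, so $\sigma=-1$ at time $n$ with probability at least $\frac14$. The last sale then has probability at least $\frac13+y_n$, and stocking $D$ saves at least $Dy_n\ge D/150$. Altogether,

$$Q^{\rm mix}(0,0)-Q^{\rm reduced}(0,0)\ge\frac12\Big(\frac{(1-\eta)D}{600}-\eta nR\Big)>\frac R{3000}$$

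for large $H$. The strict inequality persists for small $\tau>0$. □

### B.3 Proof of Proposition 3

Let $Q_t(I,b,q)$ and $V_t(I,b)$ be the exact values at time $t$. As a function of $b$, $Q_t$ is a minimum of linear functions with coefficients in $[0,(H-t)R]$. It is therefore $\frac12(H-t)R$-Lipschitz on the simplex.

Put $\bar Q_t(I,z,q)=\mathbb E[Q_t(I,b_t,q)\mid Z_t=z]$. Comparing both $Q_t(I,b_t,q)$ and $\bar Q_t(I,Z_t,q)$ with $Q_t(I,Z_t,q)$ gives

$$\mathbb E\max_{I,q}\big|Q_t(I,b_t,q)-\bar Q_t(I,Z_t,q)\big|\le(H-t)R\,\delta_t .$$

Orders do not affect beliefs. With $I'=I+q-d_t$, the Bellman equation therefore gives

$$(\bar Q_t-Q_t^{\rm avg})(I,z,q)=\mathbb E\big[V_{t+1}(I',b_{t+1})-V_{t+1}^{\rm avg}(I',Z_{t+1})\,\big|\,Z_t=z\big].$$

Hence $\Delta_t=\mathbb E\max_{I,q}|Q_t(I,b_t,q)-Q_t^{\rm avg}(I,Z_t,q)|$ satisfies $\Delta_t\le(H-t)R\,\delta_t+\Delta_{t+1}$, with $\Delta_H=0$. Summing over $t$ and using $\delta_0=0$ completes the proof. □
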